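# A Randomized Penalty-Function Scheme for Convex Programs with Few Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method can be made insensitive to the penalty coefficient at the price of additional gradient evaluations. Local theory suggests that only the constraints active at the solution should contribute to this price. We show that this is true globally for randomized methods and false for deterministic ones.

We consider convex programs with $m$ inequality constraints, Lipschitz gradients, and a strongly convex objective or a suitable quadratic-growth property. Bounds are assumed known for the size of the multipliers and for the number $s$ of constraints that determine the solution. A randomized scheme is given which converges linearly and uses, up to logarithmic factors, $s+\sqrt\kappa$ evaluations of the functions and of Jacobian–vector products per cycle, where $\kappa$ is a condition number of the Lagrangian. The bound does not involve the penalty coefficient, the slacks, or the conditioning of the constraint gradients, and it is optimal up to logarithmic factors. Deterministic methods need order $m$ evaluations even when $s=\kappa=1$. Only evaluations are counted: the auxiliary computations of the scheme range over all sets of $s$ constraints.

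## 1. Introduction

Let $f,h_1,\ldots,h_m$ be smooth convex functionals on $E^n$. We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)\le 0,\quad i=1,\ldots,m, \tag{1}$$

together with its penalty-function approximation (Ref. 1)

$$\text{minimize } f(x)+\mu\sum_{i=1}^m\max\{h_i(x),0\}^2. \tag{2}$$

For equality constraints, Luenberger (Ref. 2) observed that each constraint gives the penalty function one large eigenvalue. He showed that one extra conjugate-gradient step per constraint in each cycle yields an asymptotic rate independent of $\mu$. With inequalities, only the constraints carrying a positive multiplier produce large eigenvalues at the solution. Their number $s$ may be far smaller than $m$, as when a finely discretized trajectory touches a state bound at a few instants. It is natural to ask whether the entire cost of solving (1) or (2), from a distant starting point, is governed by $s$.

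We measure cost in *evaluations*. One evaluation gives the values of all the functionals at a point, the gradient of one linear combination of them, and their derivatives in one direction. This takes a fixed multiple of the work of computing the values, whereas a full Jacobian may take $m$ times as much (Ref. 3).

For strongly convex problems with condition number $\kappa$, accelerated methods reach accuracy $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ full Jacobians (Refs. 4–5). The variant in Ref. 5 that uses only products needs order $\epsilon^{-1/2}$ of them, with a constant that depends on the size of the Jacobian. Xu (Ref. 6) obtains $O(m\sqrt\kappa\log^3(1/\epsilon))$ by cutting planes in the $m$-dimensional multiplier space; see also Ref. 7.

Some methods can ignore most of the constraints, but their guarantees need more than a sparse multiplier at the solution. Bundle methods pay for the smooth pieces met along the trajectory (Ref. 8). Clarkson's sampling method (Ref. 9) requires the subproblems, too, to be determined by few constraints. Identification of the active set (Ref. 10) is guaranteed only in a neighborhood of the solution, which may be arbitrarily small.

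In Sections 2–6, we construct a randomized scheme in which each cycle reduces a bound on the squared distance to the solution by the factor $3/4$. For $J$ cycles and failure probability $\delta$, each cycle uses

$$O\big(s\log m+\sqrt{\kappa\log m}\,\log(m\kappa J/\delta)\big) \tag{3}$$

evaluations. We assume convexity, Lipschitz gradients, a known bound on the multipliers, and quadratic growth when all but $s$ unknown constraints are discarded. Linear independence and strict complementarity are not assumed. In Section 7, we show that (3) is optimal up to logarithmic factors. We also show that deterministic methods need more than $\lfloor m/7\rfloor$ evaluations on problems with a single active constraint.

These are results on the number of evaluations. Between evaluations, the scheme solves explicitly given convex programs whose size is of order $m^s5^s$, and we assume that they are solved exactly. Whether (3) can be attained with arithmetic work polynomial in $s$ is left open. Nonlinear equality constraints are not covered.

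The scheme never identifies the active set. It uses random directional derivatives to discard the sparse multipliers whose Lagrangian gradient is too large, as in sketching for sparse regression (Ref. 11). The penalty function formed from the remaining multipliers is then smoothed, in the manner of Nesterov (Ref. 12) but with a width that varies with the constraint and the point. Its gradient is computed by a version of the iterative Hessian sketch of Pilanci and Wainwright (Ref. 13). An entropy estimate, together with a random perturbation of the kind used by Saks and Zhou (Ref. 14), allows one sketch to serve for a whole cycle. This is why the two terms in (3) are added rather than multiplied.

## 2. Properties of the Lagrangian

Let $m\ge2$ and $1\le s\le m$, and write $h_0=f$. Each $h_i$ is convex on $E^n$, and its gradient, a column vector, has Lipschitz constant $\beta_i\ge0$. A prime denotes transposition, and $C$ denotes absolute constants. An *evaluation* at $(x,\nu,v)\in E^n\times E^{m+1}\times E^n$ returns

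$$h_i(x)\ \text{ and }\ v'\nabla h_i(x)\quad(0\le i\le m),\qquad \sum_{i=0}^m\nu_i\nabla h_i(x).$$

We use two standard inequalities (Ref. 4). If $\varphi$ is convex and $\nabla\varphi$ has Lipschitz constant $b$, then

$$\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le2b\,[\varphi(y)-\varphi(x)-\nabla\varphi(x)'(y-x)]. \tag{4}$$

If also $\varphi\ge0$, then $\|\nabla\varphi\|^2\le2b\varphi$.

A *multiplier* is a nonnegative vector $\lambda=(\lambda_0,\ldots,\lambda_m)$ with $\lambda_0=1$. Let $\Lambda$ be a compact convex set of multipliers such that

$$\sum_{i=0}^m\lambda_i\beta_i\le\beta\qquad\text{for all }\lambda\in\Lambda. \tag{5}$$

Let $c$ be a continuous convex function on $\Lambda$. For nonempty compact $\Omega\subset\Lambda$, define

$$l(x,\lambda)=\sum_{i=0}^m\lambda_ih_i(x)-c(\lambda),\qquad P(x;\Omega)=\max_{\lambda\in\Omega}l(x,\lambda).$$

We seek the minimizer of $P(\cdot\,;\Lambda)$. As Corollary 6.1 will show, the choice $c=0$ corresponds to (1), and $c(\lambda)=\sum_{i\ge1}\lambda_i^2/4\mu$ corresponds to (2).

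For $S\subset\{1,\ldots,m\}$, let $\Lambda_S$ consist of the $\lambda\in\Lambda$ that vanish outside $S\cup\{0\}$. Let $\Sigma_0$ be the union of the sets $\Lambda_S$ with $|S|=s$. The starting point is $x_0$.

**Assumption A.** There are constants $0<\alpha\le\beta$ and $\epsilon_0>0$, a point $x^*$, and a set $S^*$ of $s$ indices with $\Lambda_{S^*}\neq\emptyset$, such that the following holds. With $P^*=P(x^*;\Lambda)$, we have $P(x_0;\Lambda)\le P^*+\epsilon_0$ and

$$P(x;\Lambda_{S^*})\ge P^*+\tfrac12\alpha\|x-x^*\|^2\qquad\text{for }\|x-x^*\|\le2\sqrt{\epsilon_0/\alpha}. \tag{6}$$

It follows that $x^*$ minimizes $P(\cdot\,;\Lambda)$. We put $\kappa=\beta/\alpha$. The scheme is given $\Lambda,c,s,\alpha,\beta,\epsilon_0$ and the $\beta_i$. It is not given $S^*$ or $P^*$. Assumption A is in force through Theorem 6.1.

**Lemma 2.1.** For each $u\in E^n$ with $\|u\|^2\le\alpha\epsilon_0$, there is a $\lambda^u\in\Sigma_0$ such that

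$$l(x,\lambda^u)\ge P^*+u'(x-x^*)-\|u\|^2/2\alpha\qquad\text{for all }x. \tag{7}$$

**Proof.** Inside the ball in (6), $P(x;\Lambda_{S^*})$ is at least the right side of (7). Outside it, convexity and $P(x^*;\Lambda_{S^*})\le P^*$ give
$$P(x;\Lambda_{S^*})\ge P^*+\sqrt{\alpha\epsilon_0}\,\|x-x^*\|,$$
so the same is true there. Now apply the minimax theorem to $l(x,\lambda)-u'x$, with $\lambda$ in the compact convex set $\Lambda_{S^*}$. ∎

Fix one such $\lambda^u$ for each $u$. For $0<\epsilon\le\epsilon_0$, call a pair $(x,\Sigma)$ *$\epsilon$-admissible* if

- $\Sigma$ is a compact subset of $\Sigma_0$ containing every $\lambda^u$ with $\|u\|^2\le\alpha\epsilon$, and
- $P(x;\operatorname{conv}\Sigma)\le P^*+\epsilon$.

The pair $(x_0,\Sigma_0)$ is $\epsilon_0$-admissible.

**Lemma 2.2.** If $(x,\Sigma)$ is $\epsilon$-admissible, then $\|x-x^*\|\le\frac32\sqrt{\epsilon/\alpha}$. Moreover, $\|\nabla_xl(x,\lambda^u)\|\le4\sqrt{\beta\epsilon}$ whenever $\|u\|^2\le\alpha\epsilon$.

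**Proof.** In (7), take $u$ of length $\sqrt{\alpha\epsilon}$ in the direction $x-x^*$. Then $\epsilon\ge\sqrt{\alpha\epsilon}\,\|x-x^*\|-\epsilon/2$, which is the first claim.

For any $u$ with $\|u\|^2\le\alpha\epsilon$, the difference of the two sides of (7) is a nonnegative convex functional with $\beta$-Lipschitz gradient. Its value at $x$ is at most $\epsilon+\frac32\epsilon+\frac12\epsilon$. Hence $\|\nabla_xl(x,\lambda^u)-u\|\le\sqrt{6\beta\epsilon}$, and the second claim follows from $\|u\|\le\sqrt{\beta\epsilon}$. ∎

A cycle of the scheme will turn an $\epsilon$-admissible pair into a $\frac34\epsilon$-admissible one.

## 3. Screening of the Multipliers

Fix an $\epsilon$-admissible pair $(\bar x,\Sigma)$, and define

$$g(\nu)=\sum_{i=0}^m\nu_i\nabla h_i(\bar x),\qquad\gamma=6\sqrt{\beta\epsilon}.$$

A *sketch* with $k$ rows is a $k\times n$ matrix $\Gamma$ with independent normal entries of mean $0$ and variance $1/k$. After $k$ evaluations at $\bar x$, with the rows of $\Gamma$ as directions, the vector $\Gamma g(\nu)$ is known for every $\nu$. Put

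$$Q(u,v)=(\Gamma u)'(\Gamma v)-u'v,\qquad Q(v)=Q(v,v).$$

For bounded $V\subset E^n$, let $\operatorname{wid}V=\mathbb E\sup_{v\in V}|\xi'v|$, where $\xi$ is a standard normal vector. The matrix deviation inequality (Ref. 15) states that, with probability at least $1-2\exp(-\tau^2)$,

$$\sup_{v\in V}\big|\,\|\Gamma v\|-\|v\|\,\big|\le Ck^{-1/2}\Big(\operatorname{wid}V+\tau\sup_{v\in V}\|v\|\Big).$$

Applying it to $(V+V)\cup(V-V)$ and polarizing gives the form that we need.

**Lemma 3.1.** Let $V$ be a fixed subset of the unit ball, and let $k\ge C[(\operatorname{wid}V)^2+\log(2/\delta)]$. With probability at least $1-\delta$, we have $|Q(u,v)|\le\frac15$ for all $u,v\in V$.

The first step of a cycle draws a sketch $\Gamma_1$ and forms

$$\Sigma^+=\{\lambda\in\Sigma:\ \|\Gamma_1g(\lambda)\|\le5\sqrt{\beta\epsilon}\},\qquad\Omega=\operatorname{conv}\Sigma^+. \tag{8}$$

**Lemma 3.2.** Suppose that $\Gamma_1$ has at least $C[s\log m+\log(2/\delta)]$ rows. With probability at least $1-\delta$, the set $\Sigma^+$ contains every $\lambda^u$ with $\|u\|^2\le\alpha\epsilon$, and

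$$\|g(\lambda)\|\le\gamma\qquad\text{for all }\lambda\in\Omega. \tag{9}$$

**Proof.** The set $g(\Sigma_0)$ lies in a union of at most $m^s$ subspaces of dimension at most $s+1$. Let $V$ be the union of their unit spheres. Gaussian concentration gives $\operatorname{wid}V\le\sqrt{s+1}+\sqrt{2s\log m}$. By Lemma 3.1, with the stated probability,

$$\tfrac45\|g(\lambda)\|^2\le\|\Gamma_1g(\lambda)\|^2\le\tfrac65\|g(\lambda)\|^2\qquad\text{on }\Sigma_0.$$

The upper bound and Lemma 2.2 give the first claim. The lower bound gives (9) on $\Sigma^+$, and hence on its convex hull. ∎

Through the end of Section 5, we assume that the conclusions of Lemma 3.2 hold. Although $\Omega$ may have dimension $m$, it can be described by a probability vector of small entropy. Fix $\bar\lambda\in\Omega$, and set

$$N=m^s5^{s+1},\qquad H=\log N\le Cs\log m.$$

**Lemma 3.3.** There are vectors $\nu^1,\ldots,\nu^N\in2(\Omega-\Omega)$ such that $\Omega\subset\bar\lambda+\operatorname{conv}\{\nu^1,\ldots,\nu^N\}$.

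**Proof.** For each $S$ of size $s$ with $\Sigma^+\cap\Lambda_S\ne\emptyset$, let $B_S$ be the symmetric convex hull of $(\Sigma^+\cap\Lambda_S)-\bar\lambda$. It lies in $\Omega-\Omega$ and has dimension at most $s+1$. By the usual comparison of volumes, there is a set $F_S\subset B_S$ of at most $5^{s+1}$ points with $B_S\subset F_S+\frac12B_S$. Comparison of support functions gives $B_S\subset\operatorname{conv}(2F_S)$. List the points of all the sets $2F_S$, with repetitions if necessary. ∎

For a probability vector $w\in E^N$, put $\lambda(w)=\bar\lambda+\sum_tw_t\nu^t$. Let $W$ be the set of probability vectors with $\lambda(w)\in\Omega$. It is compact and convex, and $\lambda(W)=\Omega$. By (9),

$$\|g(\nu^t)\|\le4\gamma,\qquad t=1,\ldots,N. \tag{10}$$

## 4. Smoothing of the Penalty Function

Inequality (9) controls the gradients only at $\bar x$. To control their variation, we compare each functional with one of its chords. Define

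$$\bar h_i(z)=\tfrac12[h_i(\bar x)+h_i(\bar x+2z)],\qquad\sigma_i(z)=\bar h_i(z)-h_i(\bar x+z)\ge0.$$

Let $p=\log(m+1)>1$ and $\omega_i(\lambda_i)=\lambda_i(\lambda_i\beta_i/\beta)^{1/p}$. On $\Lambda$, condition (5) gives $0\le\omega_i\le\lambda_i$ and $0\le d\omega_i/d\lambda_i\le2$. Set

$$K(z,\lambda)=\sum_{i=0}^m\big[\lambda_i\bar h_i(z)-\omega_i(\lambda_i)\sigma_i(z)\big]-c(\lambda). \tag{11}$$

This is concave in $\lambda$. The $i$th summand equals $(\lambda_i-\omega_i)\bar h_i(z)+\omega_ih_i(\bar x+z)$, so $K$ is convex in $z$ with a $2\beta$-Lipschitz gradient. Given the values at $\bar x$, two evaluations determine the whole function $K(z,\cdot)$. Two more give $\nabla_zK(z,\lambda)$ for a chosen $\lambda$.

With $B=432\beta$, define

$$R(w)=\frac1{2B}\Big[\|g(\lambda(w))\|^2+\frac{2\gamma^2}{H}\sum_tw_t\log(Nw_t)\Big],$$

$$\Phi(z)=\max_{w\in W}\,[K(z,\lambda(w))-R(w)]. \tag{12}$$

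The entropy term is strictly convex, so the maximizer is unique. We denote it by $w^z$ and write $\lambda^z=\lambda(w^z)$.

**Lemma 4.1.** For every $z$,

$$P(\bar x+z;\Omega)-\epsilon/8\le\Phi(z)\le\tfrac12[P(\bar x;\Omega)+P(\bar x+2z;\Omega)]. \tag{13}$$

**Proof.** The entropy sum lies in $[0,H]$. Hence $0\le R\le3\gamma^2/2B=\epsilon/8$. Also, $K(z,\lambda)$ lies between $l(\bar x+z,\lambda)$ and $\frac12[l(\bar x,\lambda)+l(\bar x+2z,\lambda)]$. ∎

**Lemma 4.2.** The functional $\Phi$ is convex and differentiable, with $\nabla\Phi(z)=\nabla_zK(z,\lambda^z)$. With $L=456\,p\beta$,

$$\Phi(z+d)\le\Phi(z)+\nabla\Phi(z)'d+\tfrac12L\|d\|^2. \tag{14}$$

Furthermore, for $\lambda\in\Omega$ and $0\le\eta\le1$,

$$\|\nabla_zK(z,(1-\eta)\lambda^z+\eta\lambda)-\nabla\Phi(z)\|\le\eta(2\gamma+4\beta\|z\|). \tag{15}$$

**Proof.** Fix $z$, and put

$$a_i=\nabla h_i(\bar x+z)-\nabla h_i(\bar x),\qquad b_i=\nabla h_i(\bar x+2z)-\nabla h_i(\bar x+z).$$

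Apply (4) with $x=\bar x+z$, first with $y=\bar x$ and then with $y=\bar x+2z$, and add. This gives $\|a_i\|^2+\|b_i\|^2\le4\beta_i\sigma_i$. We also have

$$\nabla_zK(z,\lambda)=g(\lambda)+\psi(\lambda),\qquad\psi(\lambda)=\sum_i[\lambda_ia_i+(\lambda_i-\omega_i(\lambda_i))b_i].$$

Let $w\in W$, $\lambda=\lambda(w)$, and $\Delta=\lambda-\lambda^z$. Since $|1-d\omega_i/d\lambda_i|\le1$,

$$\|\psi(\lambda)-\psi(\lambda^z)\|\le\sum_i|\Delta_i|(\|a_i\|+\|b_i\|)\le\sum_i|\Delta_i|\sqrt{8\beta_i\sigma_i}. \tag{16}$$

Consider the point $\lambda^z+\tau\Delta$ with $0<\tau<1$, and put $\pi_i=(\lambda^z_i+\tau\Delta_i)\beta_i/\beta$. In the following sums we omit the indices with $\beta_i\Delta_i=0$; the remaining $\pi_i$ are positive. By (5) and Hölder's inequality, $\sum\pi_i^{1-1/p}\le(m+1)^{1/p}=e$. The Schwarz inequality and (16) then give

$$\frac{d^2}{d\tau^2}\sum_i\sigma_i\,\omega_i(\lambda_i^z+\tau\Delta_i)\ \ge\ \frac1{p\beta}\sum_i\frac{\beta_i\sigma_i\Delta_i^2}{\pi_i^{1-1/p}}\ \ge\ \frac{\big(\sum_i|\Delta_i|\sqrt{\beta_i\sigma_i}\big)^2}{ep\beta}\ \ge\ \frac{\|\psi(\lambda)-\psi(\lambda^z)\|^2}{22p\beta}.$$

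Along the same segment, the quadratic part of $R$ has second derivative $\|g(\Delta)\|^2/B$. Put

$$Y=\|\nabla_zK(z,\lambda)-\nabla_zK(z,\lambda^z)\|,\qquad B_1=B+22p\beta.$$

The sum of the two second derivatives is at least $Y^2/B_1$. The remaining terms of the maximand in (12) are concave, and the maximum is attained at $\tau=0$. Therefore,

$$K(z,\lambda)-R(w)\le\Phi(z)-Y^2/2B_1.$$

It follows that

$$\begin{aligned}K(z+d,\lambda)-R(w)&\le\Phi(z)-Y^2/2B_1+\nabla_zK(z,\lambda^z)'d+Y\|d\|+\beta\|d\|^2\\&\le\Phi(z)+\nabla_zK(z,\lambda^z)'d+\tfrac12(B_1+2\beta)\|d\|^2.\end{aligned}$$

Maximize over $w$, and note that $B_1+2\beta\le L$. As a maximum of convex functionals, $\Phi$ is convex and has the subgradient $\nabla_zK(z,\lambda^z)$ at $z$. This proves differentiability and (14).

Finally, (15) follows from (5), (9), the first inequality in (16), and $\|a_i\|+\|b_i\|\le2\beta_i\|z\|$. ∎

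The constant $L$ does not involve $s$, because the entropy term was not used in the proof. That term is needed to compute $\lambda^z$.

## 5. Computation of the Multiplier

Fix $z$, and write $g_w=g(\lambda(w))$ and $F(w)=R(w)-K(z,\lambda(w))$. The only part of $F$ that is not known explicitly is $\|g_w\|^2/2B$. We approximate it with a second sketch $\Gamma$.

Let $w^0$ minimize $F(w)-\|g_w\|^2/2B$ over $W$. Given $w^r$, let $w^{r+1}$ minimize over $W$ the convex function obtained from $F$ by replacing $\|g_w\|^2$ with

$$\|g_{w^r}\|^2+2g_{w^r}'(g_w-g_{w^r})+\|\Gamma(g_w-g_{w^r})\|^2. \tag{17}$$

Each iteration takes two evaluations at $\bar x$. The first gives $g_{w^r}$. The second, in the direction $g_{w^r}$, gives the linear term of (17) for all $w$.

We measure the error by

$$D(w)=\|g_w-g_{w^z}\|^2+\frac{2\gamma^2}H\,\mathrm{KL}(w),\qquad\mathrm{KL}(w)=\sum_tw_t\log(w_t/w_t^z).$$

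**Lemma 5.1.** For all $w\in W$, $D(w)\le2B[F(w)-F(w^z)]$. In particular, $D(w)$ is finite.

**Proof.** The derivative of $R$ at $w^z$ in the direction $w-w^z$ equals $R(w)-R(w^z)-D(w)/2B$, where the value $-\infty$ is allowed. Since $F-R$ is convex, the derivative of $F$ in this direction is at most $F(w)-F(w^z)-D(w)/2B$. It is nonnegative because $w^z$ minimizes $F$. ∎

**Lemma 5.2.** Let $z$ be fixed, and let $\Gamma$ have at least $C[H+\log(2/\delta)]$ rows. With probability at least $1-\delta$,

$$\|w^r-w^z\|_1\le2^{-r}\sqrt H\qquad\text{for all }r\ge0. \tag{18}$$

**Proof.** Let $V$ consist of $0$ and the vectors $(g_w-g_{w^z})/\sqrt{D(w)}$ with $w\in W$, $w\ne w^z$. It lies in the unit ball and does not depend on $\Gamma$.

The weighted Pinsker inequality of Bolley and Villani (Ref. 16) gives, for arbitrary real numbers $X_t$,

$$\Big|\sum_t(w_t-w^z_t)X_t\Big|^2\le2\Big(1+\log\sum_tw_t^z\exp(X_t^2)\Big)\mathrm{KL}(w).$$

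Take $X_t=\xi'g(\nu^t)/8\gamma$. By (10), $X_t$ has variance at most $\frac14$, so $\mathbb E\exp(X_t^2)\le\sqrt2$. Jensen's inequality yields

$$(\operatorname{wid}V)^2\le64(1+\log\sqrt2)H.$$

We may therefore assume the conclusion of Lemma 3.1 for this set $V$.

Put $D_r=D(w^r)$, $u=g_{w^{r+1}}-g_{w^z}$, and $v=g_{w^r}-g_{w^z}$. The function minimized by $w^{r+1}$ is $F(w)+Q(g_w-g_{w^r})/2B$. Compare its values at $w^{r+1}$ and $w^z$, and use Lemma 5.1. We obtain

$$D_{r+1}\le Q(v)-Q(u-v)=2Q(u,v)-Q(u)\le\tfrac25\sqrt{D_rD_{r+1}}+\tfrac15D_{r+1}.$$

Thus $D_{r+1}\le D_r/4$. The definition of $w^0$ and (9) give $F(w^0)-F(w^z)\le\gamma^2/2B$, so $D_0\le\gamma^2$. Pinsker's inequality now gives
$$\|w^r-w^z\|_1^2\le2\,\mathrm{KL}(w^r)\le HD_r/\gamma^2\le4^{-r}H. \qquad ∎$$

Lemma 5.2 requires $z$ to be independent of $\Gamma$. To use the same sketch at successive points, we conceal its influence by a small perturbation. Let $U$ be uniformly distributed on $\Omega$, with respect to volume in the affine hull of $\Omega$.

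**Lemma 5.3.** Let $w\in W$ and $0<\eta<1$. The total variation distance between the laws of $(1-\eta)\lambda(w)+\eta U$ and $(1-\eta)\lambda^z+\eta U$ is at most $2m\|w-w^z\|_1/\eta$.

**Proof.** Put $\tau=2\|w-w^z\|_1/\eta$; we may assume that $\tau<1$. By Lemma 3.3, the laws to be compared are, after a common translation and scaling, those of $U+\tau(a-b)$ and $U$ for some $a,b\in\Omega$. Both supports contain $(1-\tau)\Omega+\tau a$. The relative volume of this set is at least $(1-\tau)^m\ge1-m\tau$. ∎

## 6. Accelerated Gradient Method

We now describe a cycle that starts from $(\bar x,\Sigma)$ and has failure probability $\delta\le\frac12$. Put

$$T=\big\lceil\sqrt{32L/\alpha}\,\big\rceil,\qquad\eta=\frac1{512\kappa},\qquad r=\Big\lceil\log_2\frac{6mT\sqrt H}{\eta\delta}\Big\rceil,\qquad k=\big\lceil C[s\log m+\log(6T/\delta)]\big\rceil.$$

Let $Z$ be the ball $\|z\|\le\sqrt{\epsilon/\alpha}$. Define $\theta_0=1$ and $\theta_i\in(0,1)$ by $(1-\theta_i)/\theta_i^2=1/\theta_{i-1}^2$. Then $\theta_i\le2/(i+2)$.

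*Step 1.* Draw a sketch $\Gamma_1$ with $k$ rows, and form $\Sigma^+$ and $\Omega$ by (8). Stop if $\Sigma^+$ is empty. Draw an independent sketch $\Gamma$ with $k$ rows.

*Step 2.* Set $z_0=v_0=0$. For $i=0,\ldots,T-1$, let $y_i=(1-\theta_i)z_i+\theta_iv_i$. Compute $w^r$ as in Section 5, with $z=y_i$. Draw a fresh $U_i$ uniformly from $\Omega$, and set

$$\hat\lambda^i=(1-\eta)\lambda(w^r)+\eta U_i, \tag{19}$$

$$v_{i+1}=\operatorname{proj}_Z\big(v_i-\nabla_zK(y_i,\hat\lambda^i)/L\theta_i\big),\qquad z_{i+1}=(1-\theta_i)z_i+\theta_iv_{i+1}.$$

*Step 3.* Return the pair $(\bar x+z_T,\Sigma^+)$.

Step 2 is the form of Nesterov's method given by Auslender and Teboulle (Ref. 17), applied to $\Phi$ with approximate gradients.

**Lemma 6.1.** If $(\bar x,\Sigma)$ is $\epsilon$-admissible, the cycle returns a $\frac34\epsilon$-admissible pair with probability at least $1-\delta$.

**Proof.** The conclusions of Lemma 3.2 fail with probability at most $\delta/3$. Condition on a $\Gamma_1$ for which they hold. It remains to bound $P(\bar x+z_T;\Omega)$.

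Consider first the *ideal run*, in which $\lambda(w^r)$ in (19) is replaced by the exact multiplier $\lambda^{y_i}$. All its points lie in $Z$. By Lemma 2.2, so does $z^*=(x^*-\bar x)/2$. By (15), each gradient used differs from $\nabla\Phi(y_i)$ by at most $16\eta\beta\sqrt{\epsilon/\alpha}$. The product of this error and the diameter of $Z$ is at most $\epsilon/16$. The optimality condition for the projection therefore gives

$$\nabla\Phi(y_i)'(v_{i+1}-z^*)+\tfrac12L\theta_i\|v_{i+1}-v_i\|^2\le\frac\epsilon{16}+\tfrac12L\theta_i\big(\|v_i-z^*\|^2-\|v_{i+1}-z^*\|^2\big).$$

Since $z_{i+1}-y_i=\theta_i(v_{i+1}-v_i)$, convexity and (14) give

$$\Phi(z_{i+1})\le(1-\theta_i)\Phi(z_i)+\theta_i\big[\Phi(z^*)+\nabla\Phi(y_i)'(v_{i+1}-z^*)+\tfrac12L\theta_i\|v_{i+1}-v_i\|^2\big].$$

Hence $E_i=\Phi(z_i)-\Phi(z^*)-\epsilon/16$ satisfies

$$E_{i+1}\le(1-\theta_i)E_i+\tfrac12L\theta_i^2\big(\|v_i-z^*\|^2-\|v_{i+1}-z^*\|^2\big).$$

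Divide by $\theta_i^2$ and sum. The result is $E_T\le2L\|z^*\|^2/(T+1)^2\le\epsilon/16$.

Since $\Omega\subset\operatorname{conv}\Sigma\subset\Lambda$, the upper bound in (13) gives $\Phi(z^*)\le P^*+\epsilon/2$. The lower bound in (13) then shows that every ideal run satisfies

$$P(\bar x+z_T;\Omega)\le P^*+\epsilon/2+\epsilon/16+\epsilon/16+\epsilon/8=P^*+3\epsilon/4.$$

We now couple the actual run with the ideal one. Suppose that they agree before step $i$. Conditionally on $\Gamma$ and the past, draw their two vectors $\hat\lambda^i$ from a coupling that attains the total variation distance. After a disagreement, continue the runs independently.

At every step, the conditional law of the ideal $\hat\lambda^i$ depends only on the ideal $y_i$. The ideal run is therefore independent of $\Gamma$. By Lemma 5.2, inequality (18) holds at all $T$ ideal points $y_i$, except with probability $\delta/3$. If it holds at $y_i$ and the runs have agreed so far, then by Lemma 5.3 they disagree at step $i$ with probability at most $2m2^{-r}\sqrt H/\eta\le\delta/3T$. Thus the runs coincide except with probability $2\delta/3$. ∎

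Repeating the cycle gives the main result.

**Theorem 6.1.** Let $h_0,\ldots,h_m$ be convex with $\beta_i$-Lipschitz gradients, and let (5) and Assumption A hold. Let $J\ge1$ and $0<\delta\le\frac12$. Starting from $(x_0,\Sigma_0)$, perform $J$ cycles, with $\epsilon=(3/4)^j\epsilon_0$ for $j=0,\ldots,J-1$ and failure probability $\delta/J$ in each. With probability at least $1-\delta$, the resulting points satisfy

$$\|x_j-x^*\|^2\le\frac{9\epsilon_0}{4\alpha}\Big(\frac34\Big)^j,\qquad j=0,\ldots,J. \tag{20}$$

The number of evaluations in each cycle is at most

$$C\big[s\log m+\sqrt{\kappa\log m}\,\log(m\kappa J/\delta)\big]. \tag{21}$$

**Proof.** Inequality (20) follows from Lemmas 6.1 and 2.2 by induction. A cycle uses $2k$ evaluations for the sketches, which also supply the values at $\bar x$. Each of its $T$ steps uses $2r+4$ more. Finally, $T\le C\sqrt{\kappa\log m}$, and $r\le C\log(m\kappa J/\delta)$ because $H\le Cm\log m$. ∎

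We now return to problems (1) and (2). For $\mu<\infty$, let $x_\mu$ solve (2), and put $\lambda_{\mu,i}=2\mu\max\{h_i(x_\mu),0\}$. For $\mu=\infty$, let $x_\mu$ solve (1), and let $\lambda_{\mu,1},\ldots,\lambda_{\mu,m}$ be any Kuhn–Tucker multipliers, assumed to exist.

**Corollary 6.1.** Let $f$ be $\alpha$-strongly convex, let the $h_i$ be convex, and let the gradients be Lipschitz as above. Let $0<\mu\le\infty$. Suppose that at most $s$ of the numbers $\lambda_{\mu,1},\ldots,\lambda_{\mu,m}$ are positive and that their sum is at most $\rho$, where $s$ and $\rho$ are known. Then, from any $x_0$, the conclusions of Theorem 6.1 hold with $x^*=x_\mu$ and

$$\beta=\beta_0+\rho\max_{i\ge1}\beta_i,\qquad\epsilon_0=\|\nabla f(x_0)\|^2/2\alpha+\rho\max\{0,h_1(x_0),\ldots,h_m(x_0)\}.$$

For given $s$ and $\rho$, neither (20) nor (21) depends on $\mu$.

**Proof.** Let $\Lambda$ be the set of multipliers with $\sum_{i\ge1}\lambda_i\le\rho$. Take $c(\lambda)=\sum_{i\ge1}\lambda_i^2/4\mu$, which is zero if $\mu=\infty$. The multiplier $\lambda_\mu$ maximizes $l(x_\mu,\cdot)$ on $\Lambda$, and $\nabla_xl(x_\mu,\lambda_\mu)=0$. Strong convexity gives
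$$l(x,\lambda_\mu)\ge P^*+\tfrac12\alpha\|x-x_\mu\|^2,$$
which implies (6). Also, $P^*\ge f(x_\mu)\ge f(x_0)-\|\nabla f(x_0)\|^2/2\alpha$, so $P(x_0;\Lambda)\le P^*+\epsilon_0$. (If $\epsilon_0=0$, then $x_0=x_\mu$ and no cycle is needed.) ∎

## 7. Examples

We conclude with two families of quadratic programs, both with $\kappa=1$ and $x_0=0$. The first shows that randomization is essential. Its data are chosen in response to the method, as in the lower bounds of Ref. 18. We write $\mathbf 1$ for the vector of ones and $e_i$ for the coordinate vectors.

**Theorem 7.1.** Let $n=m\ge9$. For every deterministic method that uses at most $\lfloor m/7\rfloor$ evaluations, there is a matrix $A$ with $\|A\|\le Cm^3$ such that the problem

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to}\quad Ax\ge\mathbf 1$$

has the following properties. Its solution $x^*$ has norm $1$. Exactly one constraint is active at $x^*$, with multiplier $1$, and all other slacks exceed $0.4$. The output of the method is at distance at least $1/\sqrt2$ from $x^*$.

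**Proof.** We may assume that the method makes exactly $q=\lfloor m/7\rfloor$ evaluations. The $t$th reveals at most $Ax^t$, $Av^t$, and $A'\nu^t$, for vectors chosen by the method. Let $\Pi_t$ be the orthogonal projection onto $U_t=\operatorname{span}\{\nu^1,\ldots,\nu^t\}\subset E^m$, with $\Pi_0=0$.

We maintain a set $\mathcal I$ of indices, initially empty, with coordinate projection $D$. At time $t$, as long as some unit vector $\nu\in U_t$ has $\|D\nu\|<1/m$, we add to $\mathcal I$ an index $i\notin\mathcal I$ with $\nu_i^2\ge(1-m^{-2})/m$. Call the resulting set $\mathcal I_t$.

To count the indices, consider

$$\det(I+m^2\Pi_tD\Pi_t)=\det(I+m^2D\Pi_tD).$$

This quantity starts at $1$, does not decrease when $t$ increases, and never exceeds $(1+m^2)^q$. By the Schwarz inequality, adding $i$ multiplies it by

$$1+m^2e_i'\Pi_t(I+m^2\Pi_tD\Pi_t)^{-1}\Pi_te_i\ \ge\ 1+\frac{m^2\nu_i^2}{1+m^2\|D\nu\|^2}\ \ge\ \frac m2.$$

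Since $(m/2)^3\ge1+m^2$, we have $|\mathcal I_q|\le3q$.

By construction, $\Pi_t$ maps the vectors supported on $\mathcal I_t$ onto $U_t$, with a right inverse of norm at most $m$. Hence there is a vector $d_t$, equal to $t/2q$ outside $\mathcal I_t$, such that

$$\Pi_td_t=2\Pi_t\mathbf 1,\qquad\|d_t\|\le3m^{3/2}.$$

Put $d_0=0$ and $c_t=\sqrt{2q}\,(d_t-d_{t-1})$. Then $c_t\perp U_{t-1}$. Choose a unit vector $b_t$ orthogonal to $b_1,\ldots,b_{t-1}$ and to all $x^i,v^i$ with $i\le t$. Answer the $t$th evaluation with the matrix $\sum_{i\le t}c_ib_i'$.

After the last evaluation, at least $4q$ indices lie outside $\mathcal I_q$, and $\Pi=\Pi_q$ has trace at most $q$. Thus some $j\notin\mathcal I_q$ has $\Pi_{jj}\le\frac14$. Define

$$y=2\cdot\mathbf 1-(e_j-\Pi e_j)/(1-\Pi_{jj}).$$

Then $y_j=1$ and $\Pi y=2\Pi\mathbf 1$. For $i\ne j$, we have $\Pi_{ij}^2\le\Pi_{jj}(1-\Pi_{jj})$, and so $y_i\ge2-1/\sqrt3>1.4$.

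Let $c_{q+1}=\sqrt2\,(y-d_q)$, which is orthogonal to $U_q$. Choose a unit vector $b_{q+1}$ orthogonal to all the $b_t,x^t,v^t$ and to the output. This is possible because $3q+1<n$. Set

$$A=\sum_{t=1}^{q+1}c_tb_t',\qquad x^*=\frac1{\sqrt{2q}}\sum_{t=1}^qb_t+\frac1{\sqrt2}\,b_{q+1}.$$

The orthogonality relations show that $A$ is consistent with every answer given, and the bound on $d_t$ gives $\|A\|\le Cm^3$. The $j$th row of $A$ is the unit vector $x^*$, and $Ax^*=y$. Thus $x^*$ is the solution and has the stated properties. Its component $1/\sqrt2$ along $b_{q+1}$ is absent from the output. ∎

On these problems, Corollary 6.1 applies with $s=\rho=\kappa=\epsilon_0=1$. It reaches distance $\frac12$, with probability $\frac34$, in $O(\log^{3/2}m)$ evaluations.

The second family shows that the term $s$ in (21) is necessary. Gaussian matrices were used for a related purpose by Braverman, Hazan, Simchowitz, and Woodworth (Ref. 19). Below, $\Pi_V$ denotes the orthogonal projection onto a subspace $V$.

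**Lemma 7.1.** Let $G$ be an $s\times(s+10)$ matrix of independent standard normal entries, with null space $M$. Suppose that a randomized method forms at most $q$ adaptively chosen products $Gv$ or $G'u$. If $V$ is the span of the vectors $v$, then

$$\mathbb E\operatorname{tr}(\Pi_V\Pi_M)\le2+9q/s.$$

**Proof.** Denote the expectation by $\tau$. Since $\tau\le10$, we may assume that $q<s$. Let $U$ be spanned by the vectors $u$ and by $GV$, so that $\dim U\le q$. Reveal $G'$ on all of $U$.

The observations are adaptively chosen linear functionals of $G$. Conditionally on them, the block $\Pi_{U^\perp}G\Pi_{V^\perp}$ is therefore still standard normal, while $\Pi_{U^\perp}G\Pi_V=0$.

Let $a\perp U$ be a unit vector determined by the observations. Conditionally, $G'a$ is standard normal on $V^\perp$ and is independent of the null space $M_a$ of $(I-aa')G$. The space $M_a$ contains $M$ and has dimension $11$. Hence

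$$\mathbb E\|\Pi_{M_a}G'a\|^2=\mathbb E\operatorname{tr}(\Pi_{M_a}\Pi_{V^\perp})\le11-\tau.$$

The Schur complement formula gives $a'(GG')^{-1}a=\|\Pi_{M_a}G'a\|^{-2}$. The mean of the inverse Wishart matrix $(GG')^{-1}$ is $I/9$. Summing over $s-q$ orthonormal vectors $a$ and using Jensen's inequality, we find
$$s/9\ge(s-q)/(11-\tau),$$
which is the claim. ∎

**Theorem 7.2.** Let $m\ge2s$, $n=s+10$, $c=0$, $\alpha=\beta=1$, and $\epsilon_0=18$. Let $\Lambda$ be the set of multipliers with $\sum_{i\ge1}\lambda_i\le1$. Suppose that a randomized method uses at most $q$ evaluations and that, on every problem satisfying (5) and Assumption A with these data, it returns a point within $\frac12$ of $x^*$ with probability at least $\frac34$. Then $q\ge s/270-1$.

**Proof.** Take $G$ as in Lemma 7.1 and an independent standard normal vector $b$. Let $f(x)=\frac12\|x\|^2-b'x$. Impose the $2s$ constraints $\pm\zeta Gx\le0$, and let any further $h_i$ equal $-1$. The solution is $x^*=\Pi_Mb$, and it has Kuhn–Tucker multipliers of which at most $s$ are positive.

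Choose the constant $\zeta$ so large that their sum is at most $1$ with probability at least $0.99$. The quantity $\|x^*\|^2$ is chi-square with $10$ degrees of freedom, so it lies in $[1,36]$ with probability greater than $0.99$. On these two events Assumption A holds, since $P(0;\Lambda)-P^*=\frac12\|x^*\|^2$. Thus the output $\hat x$ satisfies $\|\hat x-x^*\|\le\frac12\|x^*\|$ with probability at least $\frac23$.

Run the method ten times, with the same $G$ and independent vectors $b$. After each run, form the product $G\hat x$. Let $V_i$ be the space $V$ of Lemma 7.1 after $i$ runs, and let $\tau_i=\mathbb E\operatorname{tr}(\Pi_{V_i}\Pi_M)$, with $\tau_0=0$.

In run $i$, the vector $a=x^*/\|x^*\|$ is uniform on the unit sphere of $M$, given $G$ and $V_{i-1}$. If the run succeeds, then $\|\Pi_{V_i}a\|^2\ge\frac34$. Since $\Pi_M-aa'$ and $\Pi_{V_i}-\Pi_{V_{i-1}}$ are positive-semidefinite,

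$$\tau_i-\tau_{i-1}\ge\mathbb E\|\Pi_{V_i}a\|^2-\mathbb E\|\Pi_{V_{i-1}}a\|^2\ge\tfrac12-\tau_{i-1}/10.$$

Therefore $\tau_{10}\ge5(1-0.9^{10})>3$. The ten runs use at most $10(3q+1)$ products, so Lemma 7.1 gives $90(3q+1)>s$. ∎

Finally, order $\sqrt\kappa\log(1/\epsilon)$ evaluations are needed in high dimension even for unconstrained least-squares problems, and this remains true for randomized methods (Ref. 20). Hence, apart from logarithmic factors, $s+\sqrt\kappa$ is the worst-case number of evaluations that randomized methods need for the problems of Section 2.

## References

1. Courant, R., *Variational Methods for the Solution of Problems of Equilibrium and Vibrations*, Bulletin of the American Mathematical Society, Vol. 49, 1943.
2. Luenberger, D. G., *Convergence Rate of a Penalty-Function Scheme*, Journal of Optimization Theory and Applications, Vol. 7, No. 1, 1971.
3. Griewank, A., and Walther, A., *Evaluating Derivatives*, Second Edition, SIAM, Philadelphia, 2008.
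4. Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
5. Zhang, Z., and Lan, G., *Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization*, arXiv:2210.05807.
6. Xu, Y., *First-Order Methods for Problems with O(1) Functional Constraints Can Have Almost the Same Convergence Rate as for Unconstrained Problems*, arXiv:2010.02282.
7. Fomin, I., and Gasnikov, A. V., *Saddle-Point Problems with a Low-Dimensional Block Do Not Need Accurate Inner Solves*, arXiv:2609.32441.
8. Lin, Z., and Zhang, Z., *Accelerated Prox-Level Methods for Unknown Piecewise-Smooth Optimization I: Convex Optimization*, arXiv:2601.14680.
9. Clarkson, K. L., *Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small*, Journal of the ACM, Vol. 42, 1995.
10. Oberlin, C., and Wright, S. J., *Active Set Identification in Nonlinear Programming*, SIAM Journal on Optimization, Vol. 17, 2006.
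11. Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C., and Woodruff, D. P., *Optimal Sketching Bounds for Sparse Linear Regression*, Proceedings of AISTATS, 2023.
12. Nesterov, Y., *Smooth Minimization of Non-Smooth Functions*, Mathematical Programming, Vol. 103, 2005.
13. Pilanci, M., and Wainwright, M. J., *Iterative Hessian Sketch: Fast and Accurate Solution Approximation for Constrained Least-Squares*, Journal of Machine Learning Research, Vol. 17, 2016.
14. Saks, M., and Zhou, S., *$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$*, Journal of Computer and System Sciences, Vol. 58, 1999.
15. Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R., *A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets*, Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, Vol. 2169, Springer, 2017.
16. Bolley, F., and Villani, C., *Weighted Csiszár–Kullback–Pinsker Inequalities and Applications to Transportation Inequalities*, Annales de la Faculté des Sciences de Toulouse, Vol. 14, 2005.
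17. Auslender, A., and Teboulle, M., *Interior Gradient and Proximal Methods for Convex and Conic Optimization*, SIAM Journal on Optimization, Vol. 16, 2006.
18. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, John Wiley and Sons, New York, 1983.
19. Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B., *The Gradient Complexity of Linear Regression*, Proceedings of the Conference on Learning Theory, 2020.
20. Dereziński, M., Epperly, E. N., and Meyer, R. A., *The Matrix-Vector Complexity of Ax = b*, arXiv:2602.04842.
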